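# A Second Control Variable: Effect Decomposition for Any Outcome with a Continuous Endogenous Mediator

Claude

*Autonomous unpublished manuscript*

Given an exogenous binary treatment $D$, a continuous endogenous mediator $M$ and an instrument $Z$ for $M$, we ask when the effect of $D$ on an outcome $Y$ can be split into natural direct and indirect effects. Existing answers restrict effect heterogeneity, or assume that interventions never change the subjects' ranks in $M$. We assume instead that each dummy $1[M\le m]$ obeys the usual monotonicity condition, which allows infinite-dimensional heterogeneity in both $M$ and $Y$. We derive a nonparametric "causal reduced form (CRF)": given $M$ and the usual control variable, the regression of $Y$ is exactly linear in the *reciprocal of the first-stage density*. The CRF yields a necessary and sufficient condition on the first stage for identification, which one continuous and one binary instrument can meet. It also identifies the average dose-response function. For a single monotone instrument, we find the sharp bounds in closed form. The identification results hold for any $Y$ (binary, count, continuous, etc.) and lead to a least squares estimator.

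**Running Head**: effect decomposition without rank invariance.

## 1. Introduction

When a mediator $M$ shares unobserved causes with an outcome $Y$, an instrumental variable (IV) $Z$ for $M$ is the natural tool to separate the direct and indirect effects of a treatment $D$. Kim and Lee (2025) did this for binary $M$ and $Z$. They assumed that $M$ has the same mean effect on the subjects moved by $D$ as on those moved by $Z$, and they expected any IV approach to need such a condition. The mediator in their application, however, is a test score, which they cut at five quantiles. Cutting can break the exclusion restriction, because the IV may move the score without moving the dummy (Andresen and Huber 2021). This paper deals with the continuous mediator itself, with no equal-effect condition.

In the literature on instrumented mediators, Imai et al. (2013) gave bounds for encouragement designs, and Rudolph et al. (2024) studied interventional effects. Frölich and Huber (2017) identified natural effects for a continuous $M$, assuming that $M$ is strictly increasing in a scalar error. This is *rank invariance*: a subject with a higher $M$ than another under one value of $(D,Z)$ has a higher $M$ under all values. It fails as soon as a responsive subject overtakes an unresponsive one. Recent ways to go beyond IV compliers, with proxies (Yao and Yin 2026) or optimal transport (Tan et al. 2026), center on a binary endogenous variable.

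The same obstacle is well known outside mediation analysis. The control variable method of Imbens and Newey (2009) needs rank invariance. So do Torgovitsky (2015) and D'Haultfœuille and Février (2015), who exploited crossings of first-stage distribution functions. Kasy (2011) showed that control variables generally fail under multidimensional first-stage heterogeneity. Kasy (2014) proposed monotonicity in the IV as a substitute, but Hoderlein et al. (2017) showed that it is not enough.

The work closest to ours is on *discrete* ordered treatments with a separate unobservable at each margin (Vytlacil 2006; Heckman et al. 2006; Rose and Shem-Tov 2021; see also Lee and Salanié 2018 and Mountjoy 2022). There, identification comes from moving the probabilities at two adjacent margins separately. With a continuous $M$, those two probabilities merge into one. Our finding is that the density takes over the role of the second.

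To state the problem, let $M^{dz}$ be the potential mediator for $(D,Z)=(d,z)$, and $Y^{dm}$ the potential outcome for $(D,M)=(d,m)$. The total effect at $Z=z$ is

$$
E\big(Y^{1,M^{1z}}-Y^{0,M^{1z}}\big)+E\big(Y^{0,M^{1z}}-Y^{0,M^{0z}}\big). \tag{1.1}
$$

The first term is the *direct effect* and the second is the *indirect effect*. Averaging (1.1) over $Z$ gives the target of Kim and Lee (2025). The only mean in (1.1) that is not observed is

$$
\nu(z)\equiv E\big(Y^{0,M^{1z}}\big).
$$

Let $F(m|D,Z)$ and $f(m|D,Z)$ be the conditional distribution function and density of $M$, and let $V\equiv F(M|D,Z)$ be the usual control variable. Under rank invariance, $E(Y|M,D,Z)$ depends on $Z$ only through $V$. We show that, under monotonicity of each dummy $1[M\le m]$,

$$
E(Y|M,D,Z)=\kappa_D(M,V)+\lambda_D(M,V)\cdot\frac{1}{f(M|D,Z)}. \tag{1.2}
$$

However many dimensions the heterogeneity has, *only one more regressor is needed, and it enters linearly*. In the terminology of Kim and Lee (2025), (1.2) is a causal reduced form (CRF): it is derived rather than postulated, and its intercept is a mean potential outcome. To our knowledge, (1.2) and its consequences are new, even without the mediation aspect.

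Section 2 derives the CRF, the exact condition for identification, and the sharp bounds with one monotone IV. Section 3 gives an ordinary least squares (OLS) estimator, Section 4 works out an example, and Section 5 concludes. Proofs are in the appendix. Except in Section 3, everything is conditional on covariates $X$, which are suppressed.

## 2. Causal Reduced Form (CRF) and Identification

We first list four assumptions and derive the CRF. We then apply it to general instruments and to a single monotone instrument.

### 2.1 Four Main Assumptions

Call $t=(d,z)$ a *setting*, which is *treated* if $d=1$ and *control* if $d=0$. Let $F_t$ and $f_t$ be the distribution function and density of $M^t$. The family $\{F_t\}$ is the *first stage*.

All $M^t$'s are functions of a latent type $T$, and all $Y^{dm}$'s are functions of $T$ and a noise $\xi$ independent of $T$. These functions are jointly measurable, and $T$ and $\xi$ can have any dimension. The variables $Y^{dm}$ and $Y^{d,M^t}$ are integrable. Let $Q^d_t(m)$ be the distribution of $Y^{d,M^t}$ given $M^t=m$, and let $\mu_t^d(m)$ be its mean. This is observable when $d$ is the treatment in $t$, and counterfactual otherwise. In particular,

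$$
\nu(z)=\int\mu^0_{1z}(m)f_{1z}(m)\,dm .
$$

**C(a) 'Exogeneity'.** $(D,Z)$ is independent of $(T,\xi)$.

**C(b) 'Threshold monotonicity'.** For any settings $s,t$ and any $m$, either $1[M^s\le m]\le 1[M^t\le m]$ almost surely, or the reverse holds almost surely. The direction may depend on $m$.

**C(c) 'Support and relevance'.**

1. $Z$ ranges over a product $\mathcal Z$ of intervals and finite sets. Each nonempty open subset of $\mathcal Z$ has positive probability jointly with $D=0$ and with $D=1$. Here and below, "open" is relative to $\mathcal Z$.
2. Each $M^t$ takes values in the same open interval $I$. The functions $F_{dz}(m)$ and $f_{dz}(m)$ are continuous on $I\times\mathcal Z$.
3. $f_t(m)$ is bounded away from zero as long as $(m,F_t(m))$ stays in a compact subset of $I\times(0,1)$.
4. For each $(d,m)$, $F_{dz}(m)$ is not constant in $z$ on any nonempty open set.

**C(d) 'Continuity'.** Each $Q_t^d(m)$ has a finite mean and is weakly continuous in $(m,z)$. Also, for each $d$ and each bounded Lipschitz function $\varphi$, the random function $g(m)\equiv E\{\varphi(Y^{dm})|T\}$ satisfies

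$$
|g(m)-g(m')|\le \Lambda|m-m'|+\omega(|m-m'|)
$$

on each compact subinterval of $I$, for some integrable $\Lambda$ and some nonrandom nondecreasing $\omega$ with $\omega(0+)=0$.

C(c) requires $Z$ to have a continuous component; Remark 4 covers discrete $Z$. The inequality in C(d) holds if $Y^{dm}$ is Lipschitz in $m$ with an integrable random slope. It also holds for a probit outcome with such an index, so $Y$ can be discrete. No assumption equates the effects of $M$ across subjects.

C(b) is the condition of Imbens and Angrist (1994), applied to each dichotomized mediator. It implies

$$
E\big|1[M^s\le m]-1[M^t\le m]\big|=|F_s(m)-F_t(m)|. \tag{2.1}
$$

Hence, if $F_s(m)=F_t(m)$, the same subjects lie below $m$ in both settings.

Rank invariance implies C(b), but C(b) is much weaker. Suppose that a subject equates a decreasing marginal benefit $B(m)$ to a nondecreasing marginal cost $c_t(m)$ that is common to all subjects. Then $M^t\le m$ if and only if $B(m)\le c_t(m)$, so C(b) holds. The whole curve $B(\cdot)$ is random and can be arbitrarily related to the potential outcomes, and $c_t$ need not be known. Ranks change as the cost curve moves past a point where two subjects' benefit curves cross.

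C(b) is still a real restriction. It compares treated settings with control settings at other IV values, which the monotonicity of Kim and Lee (2025) does not fully do. This restriction on the *mediator* is what replaces their restriction on the *effects*.

### 2.2 CRF for Y with Regressors (1, 1/f)

Draw each $F_t$ as a curve in the strip $I\times(0,1)$. Setting $t$ *passes through* $(m,v)$ if $F_t(m)=v$, and its *slope* there is $f_t(m)$.

**THEOREM 1.** *Under C(a) to C(d), for each $d$ and each $(m,v)$ lying on some curve, there are a probability distribution $K_d(m,v)$ and a signed measure $L_d(m,v)$ such that every setting $t$ passing through $(m,v)$, treated or control, satisfies*

$$
Q_t^d(m)=K_d(m,v)+\frac{L_d(m,v)}{f_t(m)},\qquad
\mu_t^d(m)=\kappa_d(m,v)+\frac{\lambda_d(m,v)}{f_t(m)}. \tag{2.2}
$$

*Here $\kappa_d$ and $\lambda_d$ are the first moments of $K_d$ and $L_d$. In particular, for any form of $Y$,*

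$$
Y=\kappa_D(M,V)+\frac{\lambda_D(M,V)}{f(M|D,Z)}+U,\qquad E(U|M,D,Z)=0. \tag{Y-CRF}
$$

*If two settings pass through $(m,v)$ with different slopes, then $K_d(m,v)$ is unique. It is the limiting distribution of $Y^{dm}$ among the subjects whose dummy $1[M\le m]$ is switched by a small change in $Z$ from either setting.*

Thus $\kappa_d(m,v)$ is a marginal mean response in the sense of Heckman and Vytlacil (2005), with one such function for each threshold. The subjects *observed* at $M=m$ are not a fair sample of those marginal subjects, because unresponsive subjects are over-represented among them. This is the length bias familiar from Rice's formula for level crossings. Theorem 1 says that the bias is exactly proportional to $1/f$.

**Remark 1.** Under rank invariance, all settings through $(m,v)$ place the same subjects at $m$, so that we can take $\lambda_d=0$. Then Y-CRF reduces to the regression of Imbens and Newey (2009).

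**Remark 2.** Theorem 1 can be refuted by data. Two slopes at one point in the same treatment group reveal $K_d$, which must be nonnegative, as in the IV test of Kitagawa (2015). Three slopes test the linearity. Also, for a pre-treatment variable that satisfies C(a) and C(d) in place of $Y$, the same $(\kappa,\lambda)$ must fit both groups, which checks the treated-control part of C(b).

### 2.3 Necessary and Sufficient Condition for Identification

Call $(m,v)$ a *$d$-crossing* if two settings with treatment $d$ pass through it with different slopes. Call a pair $(m,z)$ *spanned* if one of the following holds:

- the point $(m,F_{1z}(m))$ is a $0$-crossing;
- a control setting passes through that point with slope $f_{1z}(m)$.

These definitions involve only the observed first stage. At a spanned pair, there are control settings $s,t$ through the point, possibly equal, and a real number $a$ with $f_{1z}(m)=af_s(m)+(1-a)f_t(m)$. Then (2.2) gives

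$$
f_{1z}(m)\,\mu^0_{1z}(m)=a\,f_s(m)\,\mu_s^0(m)+(1-a)\,f_t(m)\,\mu_t^0(m). \tag{2.3}
$$

The left side is the integrand of $\nu(z)$, and the right side is observed. The weight $a$ may lie outside $[0,1]$.

**THEOREM 2.** *Fix a first stage satisfying C(c) and a nonempty open set $\mathcal Z^*\subseteq\mathcal Z$. Consider the models with this first stage that satisfy C(a) to C(d).*

*(i) If the spanned pairs are dense in $I\times\mathcal Z^*$, then the distribution of $Y^{0,M^{1z}}$ and both effects in (1.1) are identified for every $z\in\mathcal Z^*$.*

*(ii) If they are not dense, then there are two models with binary $Y$ and the same distribution of $(D,Z,M,Y)$ whose indirect effects have opposite signs at some $z\in\mathcal Z^*$.*

*(iii) If $(m,v)$ is a $d$-crossing for every $v\in(0,1)$, then the distribution of $Y^{dm}$ is identified, and*

$$
E(Y^{dm})=\int_0^1\kappa_d(m,v)\,dv. \tag{2.4}
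$$

*This part needs C(b) only among the settings with treatment $d$.*

Parts (i) and (ii) tell exactly which first stages guarantee identification. Part (iii) applies to any continuous endogenous regressor. It delivers the conclusion sought by Kasy (2014), namely the dose-response function under unrestricted-dimensional heterogeneity in both equations, and it shows that crossings are enough to obtain it. When (i) holds and (iii) holds for $d=0,1$ at a reference level of $M$, the direct effect splits further into the controlled direct effect and an interaction effect. This is the three-way decomposition that Kim and Lee (2025) set aside.

**Remark 3.** One continuous IV and one binary IV can suffice. Let $I=\mathbb R$, and let the control quantile function of $M$ be $z_1+(1+z_2)q(v)$ with $z_1\in\mathbb R$ and $z_2\in\{0,1\}$. Two control curves pass through every $(m,v)$, with slopes $1/q'(v)$ and $1/\{2q'(v)\}$. So every pair is spanned, whatever the treated curves are. No IV value has to reproduce the treated distribution of $M$.

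**Remark 4.** With a discrete $Z$, crossings still give an approximation under C(a) and C(b) alone. Cut $I$ at $m_0<\dots<m_J$, where $m_0$ and $m_J$ are its endpoints. Take control settings $t_1,\dots,t_J$ with $F_{t_j}(m_j)=F_{t_{j+1}}(m_j)$, and let $F^*\equiv F_{t_j}$ on $(m_{j-1},m_j]$. If $E(Y^{0m}|T)$ is Lipschitz in $m$ with a nonrandom constant $\Lambda$, then

$$
\Big|\nu(z)-\sum_{j}E\big\{Y\,1[m_{j-1}<M\le m_j]\,\big|\,(D,Z)=t_j\big\}\Big|\le\Lambda\int|F^*-F_{1z}|\,dm .
$$

### 2.4 Sharp Bounds with One Monotone IV

If $Z$ is scalar and moves $M$ in one direction at all thresholds, the control curves never cross. We now find what can be learned in this common case.

Fix $z$. For each $m$, let $\tilde z(m)$ solve $F_{0,\tilde z(m)}(m)=F_{1z}(m)$; this is the IV value that matches the treatment at threshold $m$. Let $\tilde f(m)\equiv f_{0,\tilde z(m)}(m)$, and let $\tilde q_m$ be the quantile function of $Y$ given $\{M=m,D=0,Z=\tilde z(m)\}$. Put $\pi(m)\equiv\min\{1,f_{1z}(m)/\tilde f(m)\}$. If there is no match, set $\tilde f(m)=0$ and drop the terms that it multiplies. Define

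$$
\nu_L(z)\equiv\int\tilde f(m)\int_0^{\pi(m)}\tilde q_m(u)\,du\,dm,
$$

$$
\nu_U(z)\equiv\int\Big[\tilde f(m)\int_{1-\pi(m)}^1\tilde q_m(u)\,du+\{f_{1z}(m)-\tilde f(m)\}_+\Big]dm .
$$

**THEOREM 3.** *Let C(a) to C(d) hold, with $\mathcal Z$ a compact interval and $F_{dz}(m)$ strictly decreasing in $z$. Suppose that the potential outcomes lie in $[0,1]$, and that $0$ and $1$ are in the support of each $Q^0_{0z}(m)$.*

*(i) The identified set for $\nu(z)$ is an interval with endpoints $\nu_L(z)$ and $\nu_U(z)$. That for $E\{\nu(Z)\}$ is an interval with endpoints $E\{\nu_L(Z)\}$ and $E\{\nu_U(Z)\}$.*

*(ii) The width $\nu_U(z)-\nu_L(z)$ is at most $\int|f_{1z}-\tilde f|\,dm$, and it is zero if and only if $f_{1z}=\tilde f$ almost everywhere.*

Subtracting $E(Y|D=0,Z=z)$ gives the sharp bounds for the indirect effect. We do not claim that the endpoints are attained. At each $m$, the integrands are trimming bounds of the kind in Horowitz and Manski (1995). The work in the proof is to approach them at all thresholds with a single population that obeys C(b).

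**Remark 5.** Suppose that a match exists for all $m$, and that $F_{0z}(m)$ has a continuous nonzero derivative in $z$. Differentiating the matching equation gives $f_{1z}-\tilde f=(\partial F_{0z}/\partial z)\,\tilde z'(m)$, with the derivative taken at $\tilde z(m)$. Thus one monotone IV gives point identification only when the treatment is equivalent to the *same* IV value at every threshold. The control variable formula $\int\mu^0_{0,\tilde z(m)}(m)f_{1z}(m)\,dm$, which is the approach of Frölich and Huber (2017) specialized to exogenous $D$, exceeds $\nu(z)$ by

$$
\int\lambda_0\{m,F_{1z}(m)\}\Big\{\frac{f_{1z}(m)}{\tilde f(m)}-1\Big\}dm. \tag{2.5}
$$

## 3. Effect Estimators

As in Kim and Lee (2025), specifying the unknown CRF functions linearly leads to a simple estimator. Restore $X$, take $N$ independent and identically distributed observations, and let $D$ be randomized independently of $(X,Z)$ with $p\equiv P(D=1)$. Write $E_d$ for $E(\cdot|D=d)$ and $\bar Y_d$ for the group mean of $Y$.

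1. Fit a model $F(m|D,Z,X;\alpha)$ to get $\hat\alpha$. With $V$ and $f$ evaluated at $\alpha$, and with vectors $b_1,b_2$ of known functions, define
$$
W(\alpha)\equiv\big\{b_1(M,V,X)',\ b_2(M,V,X)'/f(M|D,Z,X)\big\}'.
$$
2. Obtain the OLS $\hat\beta$ of $Y$ on $W(\hat\alpha)$ in the control group.
3. Let $\hat\nu$ be the treated-group average of $W(\hat\alpha)'\hat\beta$. The direct effect estimator is $\bar Y_1-\hat\nu$, and the indirect effect estimator is $\hat\nu-\bar Y_0$.

**THEOREM 4.** *Let C(a) to C(d) hold given $X$. Suppose that the first-stage model is correct, and that (2.2) holds for $d=0$ with $\kappa_0=b_1'\beta_1$ and $\lambda_0=b_2'\beta_2$; put $\beta\equiv(\beta_1',\beta_2')'$. Assume further that:*

- *$\sqrt N(\hat\alpha-\alpha)=N^{-1/2}\sum_i\eta_i+o_p(1)$, where $\eta$ has mean zero and finite variance;*
- *$W(\cdot)$ has a continuous derivative $\dot W$ near $\alpha$, and $Y$ and the local suprema of $\|W\|$ and $\|\dot W\|$ have finite fourth moments;*
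- *$E_0(WW')$ is nonsingular.*

*With $G\equiv E_1(W)'\{E_0(WW')\}^{-1}$ and $\nu\equiv E(Y^{0,M^{1Z}})$, we have $\sqrt N(\hat\nu-\nu)=N^{-1/2}\sum_i\chi_i+o_p(1)$, where*

$$
\chi\equiv\frac{D(W'\beta-\nu)}{p}+\frac{(1-D)\,GWU}{1-p}+\big\{E_1(\beta'\dot W)-G\,E_0(W\beta'\dot W)\big\}\eta .
$$

*Hence the direct and indirect effect estimators are $\sqrt N$-consistent and asymptotically normal. Their influence functions are $D(Y-E_1Y)/p-\chi$ and $\chi-(1-D)(Y-E_0Y)/(1-p)$, respectively.*

Dropping $b_2$ gives the usual control variable estimator, so a test of $\beta_2=0$ is a test of rank invariance. Two cautions apply. The matrix $E_0(WW')$ can be nonsingular through functional form alone, so the spanning condition should be checked on the fitted first stage. Also, $b_2$ should vanish in the tails when $M$ is unbounded, because $1/f$ is large there.

## 4. An Analytic Example

This example shows that the extra regressor can account for the whole of an apparent indirect effect. Let the marginal benefit be $A-Bm$, where $A\sim N(0,1)$, and $B$ independently equals $b\in(0,1)$ or $1$ with probability $1/2$ each. Let the marginal cost be $c=em-z_1$, with $e\equiv z_2+d$, $z_1\in\mathbb R$ and $z_2\in\{0,1/2\}$. Set

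$$
M^{dz}=\frac{A+z_1}{B+z_2+d},\qquad Y^{dm}=1[B=b].
$$

Neither $D$ nor $M$ affects anybody's outcome, so both effects are zero and $\nu(z)=1/2$.

Let $\Phi$ and $\phi$ be the $N(0,1)$ distribution function and density. With $\phi_b\equiv\phi(bm+c)$ and $\phi_1\equiv\phi(m+c)$,

$$
F=\frac{\Phi(bm+c)+\Phi(m+c)}2,\qquad f=\frac{(b+e)\phi_b+(1+e)\phi_1}2,\qquad f\mu=\frac{(b+e)\phi_b}2 .
$$

Fixing $(m,F)$ fixes $c$. Eliminating $e$ then gives (2.2), with

$$
\kappa=\frac{\phi_b}{\phi_b+\phi_1},\qquad \lambda=-\frac{(1-b)\phi_b\phi_1}{2(\phi_b+\phi_1)} .
$$

Take $z=(0,0)$, so that the treated curve has $e=1$ and $c=m$. Suppose first that only $Z_1$ is used, with $Z_2=0$. This IV is exogenous and monotone, and it has full support. Yet the control variable formula gives

$$
\int\frac{b\,\phi\{(1+b)m\}}{b\,\phi\{(1+b)m\}+\phi(2m)}\,f_{1z}(m)\,dm .
$$

By (2.5), this is below $1/2$ for every $b$. By dominated convergence, it tends to $0$ as $b\to0$. The reported indirect and direct effects therefore approach $-1/2$ and $+1/2$.

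Now use $Z_2$ as well. The control curves have $e=1/2$ and $e=0$, so (2.3) applies with weights $2$ and $-1$. It gives $f_{1z}\mu^0_{1z}=(1+b)\phi\{(1+b)m\}/2$, which integrates to the true value $1/2$.

## 5. Conclusions

We decomposed a total effect in the presence of a continuous endogenous mediator, without equal effects or rank invariance. Under monotonicity at each threshold, the outcome regression is linear in $1/f$ given the mediator and the usual control variable. Identification is then guaranteed exactly when the control distribution functions span the treated one. A single monotone IV generally leaves an interval, which we found in closed form.

For experiments, the lesson is to randomize both the level and the curvature of the encouragement, so that the distributions of $M$ cross. The costs are a continuous IV and threshold monotonicity across the treatment groups. Our asymptotic theory covers correctly specified parametric CRF functions only; nonparametric rates and finite-sample performance remain to be studied.

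## APPENDIX

### Proof of Theorem 1

Fix $d$, $(m,v)$ and a bounded Lipschitz $\varphi$, and let $g$ be as in C(d). Define

$$
h_t(x)\equiv f_t(x)\int\varphi\,dQ_t^d(x),\qquad J_t(\delta)\equiv1[M^t\le m+\delta]-1[M^t\le m].
$$

When the argument of $h_t$, $f_t$ or $Q_t^d$ is omitted, it is $m$.

*Step 1: a local expansion.* If $t_j\to t$ and $\delta_j\to0$, then

$$
E\{g(m)J_{t_j}(\delta_j)\}=\delta_jh_t+o(\delta_j). \tag{A.1}
$$

To see this, note that $M^{t_j}$ is a function of $T$. Therefore

$$
E\{g(M^{t_j})J_{t_j}(\delta_j)\}=\int_m^{m+\delta_j}h_{t_j}(x)\,dx=\delta_jh_t+o(\delta_j)
$$

by joint continuity. The event $A_j\equiv\{J_{t_j}(\delta_j)\ne0\}$ has probability $O(|\delta_j|)$, and $|M^{t_j}-m|\le|\delta_j|$ on it. Replacing $g(M^{t_j})$ with $g(m)$ thus costs at most

$$
|\delta_j|\,E(\Lambda1[A_j])+\omega(|\delta_j|)\,P(A_j)=o(\delta_j).
$$

*Step 2: equal slopes.* Let $s$ and $t$ pass through $(m,v)$ with $f_s=f_t$. By (2.1), applied at $m$ and at $m+\delta$,

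$$
E|J_s(\delta)-J_t(\delta)|=|F_s(m+\delta)-F_t(m+\delta)|=o(\delta).
$$

Since $g$ is bounded, (A.1) gives $h_s=h_t$. As $\varphi$ is arbitrary, $Q^d_s=Q^d_t$.

*Step 3: different slopes.* Fix $t$ through $(m,v)$. By C(c), there are settings $t_j\to t$ with $v_j\equiv F_{t_j}(m)\ne v$. Let $s$ be any setting through $(m,v)$ with $f_s\ne f_t$.

For large $j$, the derivative of $F_{t_j}-F_s$ has one sign and is bounded away from zero on a fixed neighborhood of $m$. The value of $F_{t_j}-F_s$ at $m$ is $v_j-v\to0$. Hence it has a zero $m+\delta_j$ with $0\ne\delta_j\to0$, and

$$
v_j-v=\delta_j(f_s-f_t)+o(\delta_j).
$$

By (2.1), $s$ and $t$ have the same dummy at $m$, while $s$ and $t_j$ have the same dummy at $m+\delta_j$. So, almost surely,

$$
1[M^{t_j}\le m]-1[M^t\le m]=J_s(\delta_j)-J_{t_j}(\delta_j).
$$

Multiply by $g(m)$, take expectations, and use (A.1) twice:

$$
\lim_j\frac{E\big\{\varphi(Y^{dm})\,(1[M^{t_j}\le m]-1[M^t\le m])\big\}}{v_j-v}=\frac{h_s-h_t}{f_s-f_t}. \tag{A.2}
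$$

*Step 4: conclusion.* If all settings through $(m,v)$ have the same slope, take $K_d=Q_t^d$ and $L_d=0$ by Step 2.

Otherwise, the key fact is that *the left side of (A.2) does not involve $s$*. Bounded Lipschitz functions determine a finite signed measure, so

$$
K_d\equiv\frac{f_sQ_s^d-f_tQ_t^d}{f_s-f_t}
$$

is the same for all $s$ through $(m,v)$ with $f_s\neq f_t$. By C(b), the ratio on the left of (A.2) is the mean of $\varphi(Y^{dm})$ among the subjects whose dummy differs between $t$ and $t_j$. Thus $K_d$ is a probability distribution, and it is the stated limit.

Put $L_d\equiv f_t(Q_t^d-K_d)$. Then $f_sQ_s^d=f_sK_d+L_d$ for every $s$ through $(m,v)$, with Step 2 covering $f_s=f_t$. Two different slopes determine $K_d$ and $L_d$ uniquely. Both are linear combinations of distributions with finite means, which gives the second equation in (2.2). C(a) then gives Y-CRF. $\blacksquare$

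### Models with a Given First Stage

The next two proofs use the following construction. Let $S$ be a random label in a compact metric space. Let $\Psi_S(m,v)$ be a function on $I\times[0,1]$ that is continuous in $(m,v,S)$, together with its first derivatives in $(m,v)$. Suppose that $\Psi_S(m,v)=v$ outside a fixed compact subset of $I\times(0,1)$, and that

$$
E\{\Psi_S(m,v)\}=v,\qquad \frac{\partial\Psi_S}{\partial v}\ge\frac12,\qquad w_t(m,S)\equiv\frac{d}{dm}\Psi_S\{m,F_t(m)\}>0\ \text{ for all }t .
$$

Take $T=(S,R)$, where $R$ is uniform on $(0,1)$ and independent of $S$. Define $V_m$ and $M^t$ by

$$
\Psi_S(m,V_m)=R,\qquad \Psi_S\{M^t,F_t(M^t)\}=R .
$$

Each $V_m$ is uniform, and $M^t\le m$ if and only if $V_m\le F_t(m)$. Hence the first stage is $\{F_t\}$, and C(b) holds. Given $S$, the density of $M^t$ is $w_t(\cdot,S)$. Also, $V_m$ is Lipschitz in $m$ with a nonrandom constant.

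Let $P_d(m,v,S)$ be distributions on $[0,1]$ that are weakly continuous in $(m,v,S)$, including at $v=0,1$. Let $Y^{dm}$ be the $\xi$-quantile of $P_d(m,V_m,S)$ for an independent uniform $\xi$, and draw $(D,Z)$ independently of $(T,\xi)$. Since $V_m=F_t(m)$ when $M^t=m$,

$$
f_t(m)\,Q_t^d(m)=E\big[w_t(m,S)\,P_d\{m,F_t(m),S\}\big]. \tag{A.3}
$$

This is weakly continuous in $(m,z)$. The inequality in C(d) holds with $\Lambda=0$, by uniform continuity on compact sets and the Lipschitz property of $V_m$. So the model satisfies C(a) to C(d).

### Proof of Theorem 2

*(i)* By C(a), C(c) and continuity, the data determine $f_t(m)$ and $Q^0_{0z}(m)$ everywhere. By (2.2), equation (2.3) also holds with $Q$ in place of $\mu$, which determines $Q^0_{1z}(m)$ at every spanned pair. Weak continuity extends this to all of $I\times\mathcal Z^*$. Integrating against $f_{1z}$ gives the distribution of $Y^{0,M^{1z}}$.

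*(ii)* We use the following fact twice. For an open interval $J\subseteq I$ and a connected set $B\subseteq\mathcal Z$ with nonempty interior, the image of $J\times B$ under $(m,z)\mapsto(m,F_{dz}(m))$ contains an open box. Indeed, C(c) gives $z,z'\in B$ whose curves differ at some $m\in J$. By connectedness, the image contains all points between those two curves over $J$.

Choose an open connected $J\times B\subseteq I\times\mathcal Z^*$ with no spanned pair, and an open box $O$ in its image for $d=1$. No point of $O$ is a $0$-crossing. We define a continuous function $\sigma$ on $O$ that equals the slope of every control curve in $O$.

- If no control curve meets $O$, put $\sigma\equiv0$.
- Otherwise, some $(m',F_{0z'}(m'))$ lies in $O$. Take a compact connected product neighborhood of $(m',z')$ whose image for $d=0$ lies in $O$, and shrink $O$ to an open box inside that image. As there is no crossing, the control slope is a single-valued function $\sigma(m,v)$ on $O$. It is continuous, because the neighborhood is compact and $F$ and $f$ are continuous.

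Pick $(m^*,z^*)\in J\times B$ with $x^*\equiv(m^*,F_{1z^*}(m^*))\in O$. Then $f_{1z^*}(m^*)\ne\sigma(x^*)$: in the first case because $f>0$, and in the second because the pair is not spanned.

Let $\psi$ be smooth with compact support in $O$, and with $\psi(m,v)=m$ on a neighborhood $O'$ of $x^*$. Let $S=\pm1$ with equal probabilities, and put $\Psi_S\equiv v+\varepsilon S\psi$. Since $f_t$ is bounded below on the support of $\psi$, the construction applies for a small $\varepsilon>0$. On $O'$, we have $w_t=f_t+\varepsilon S$.

Let $k\ge0$ be continuous with compact support in $O'$ and $k(x^*)>0$. Make its support so small that $f_{1z^*}-\sigma$ has one sign along the curve $F_{1z^*}$ inside it. Let $P_1$ be Bernoulli$(1/2)$, and let $P_0$ be Bernoulli with success probability

$$
\tfrac12+\tau\,k(m,v)\{1-S\sigma(m,v)/\varepsilon\},
$$

for a small $|\tau|$. By (A.3), with $k$ and $\sigma$ evaluated at $(m,F_t(m))$,

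$$
f_t(m)\,\mu_t^0(m)=\tfrac12f_t(m)+\tau\,k\cdot\{f_t(m)-\sigma\}.
$$

The last term vanishes for every control setting. Hence, for all small $\tau$, the observed $Y$ is a fair coin independent of $(D,Z,M)$. The indirect effect at $z^*$ is $\tau\int k\cdot(f_{1z^*}-\sigma)\,dm$, and this integral is not zero. Taking $\tau$ and $-\tau$ proves (ii).

*(iii)* For a bounded Lipschitz $\varphi$, let $A(v)\equiv E\{\varphi(Y^{dm})1[M^t\le m]\}$, where $t$ is any setting with treatment $d$ through $(m,v)$. By (2.1), $A$ is well defined and Lipschitz on $(0,1)$. Also, $A(0+)=0$ and $A(1-)=E\varphi(Y^{dm})$. Wherever $A$ is differentiable, (A.2) shows that $A'(v)=\int\varphi\,dK_d(m,v)$.

Thus the distribution of $Y^{dm}$ is $\int_0^1K_d(m,v)\,dv$, and each $K_d(m,v)$ is identified at a $d$-crossing. Taking means gives (2.4). Only settings with treatment $d$ were used. $\blacksquare$

### Proof of Theorem 3

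*Validity.* At a matched $m$, let $\tilde Q$ be the distribution with quantile function $\tilde q_m$. Theorem 1 gives

$$
f_{1z}Q^0_{1z}=\tilde f\tilde Q+(f_{1z}-\tilde f)K_0,
$$

where $K_0$ is a probability distribution on $[0,1]$.

- If $f_{1z}\ge\tilde f$, bound the mean of $K_0$ by $0$ and $1$.
- If $f_{1z}<\tilde f$, then $\pi Q^0_{1z}\le\tilde Q$. So the mean of $Q^0_{1z}$ lies between the means of the lowest and highest $\pi$-fractions of $\tilde Q$.
- At an unmatched $m$, use $0\le\mu^0_{1z}\le1$.

Integrating gives $\nu_L(z)\le\nu(z)\le\nu_U(z)$.

*Sharpness.* We build models $j=2,3,\dots$ that reproduce the observed distribution exactly, and in which $\nu(z)\to\nu_U(z)$ for all $z$.

For $(m,v)\in I\times[0,1]$, let $z_d(m,v)$ be the unique minimizer of $|F_{dz}(m)-v|$ over $z$, and let $r(m,v)$ be the minimum for $d=0$. Let $\sigma_d(m,v)$ and $\bar Q_d(m,v)$ be $f_{dz}(m)$ and $Q^d_{dz}(m)$ at $z=z_d(m,v)$. All of these are continuous. Every curve with treatment $d$ through $(m,v)$ has slope $\sigma_d(m,v)>0$. Put $\sigma_*\equiv\min(\sigma_0,\sigma_1)$.

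For model $j$, choose the following:

- a smooth function $a_j$ with compact support in $I\times(0,1)$, such that $0\le a_j<\sigma_*$ and $a_j\to\sigma_*$ pointwise on $I\times(0,1)$;
- a smooth probability density $\rho_j$ on the circle $\mathbb R/\mathbb Z$;
- a continuous function $\ell_j$ from the circle to $[0,1]$, with $\ell_j=1$ on the support of $\rho_j$ and $\int\ell_j\le1/j$.

Let $\Gamma_j$ be the periodic antiderivative of $\rho_j-1$ with mean zero. With $S$ uniform on the circle, set

$$
\Psi_S(m,v)\equiv v+a_j(m,v)\,\Gamma_j(nm+S)/n .
$$

Write $u\equiv nm+S$ modulo one. Along a curve with treatment $d$, the function $w_t$ equals

$$
w_d(m,v,u)\equiv\sigma_d-a_j+a_j\rho_j(u)+\Big(\frac{\partial a_j}{\partial m}+\sigma_d\frac{\partial a_j}{\partial v}\Big)\frac{\Gamma_j(u)}n .
$$

On the support of $a_j$, $\sigma_d$ is bounded and $\sigma_d-a_j$ is bounded away from zero. So we can take $n$ large enough that $w_0,w_1>0$, that $\partial\Psi_S/\partial v\ge1/2$, and that the last term is at most $1/j$ in absolute value. The construction then applies. Given $M^t=m$, the phase $u$ has density $w_d/\sigma_d$. Define

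$$
\pi_d(m,v)\equiv\frac1{\sigma_d}\int\ell_j(u)\,w_d(m,v,u)\,du .
$$

This is continuous with values in $(0,1)$, and $\pi_d\to\sigma_*/\sigma_d$ pointwise on $I\times(0,1)$ as $j\to\infty$.

Take $P_1\equiv\bar Q_1$. Define $P_0(m,v,S)$ by the following lottery.

1. With probability $\min(1,jr)$, the outcome is $1$. Otherwise, continue.
2. *Mark* the subject with probability $\ell_j(u)$.
3. Independently, use rule H with probability $\min\{1,j(\sigma_0-\sigma_1)_+\}$, and rule L otherwise.
4. Under rule H, a marked subject draws from the highest $\pi_0$-fraction of $\bar Q_0$. Under rule L, a marked subject draws from the lowest $\pi_0$-fraction. Under either rule, an unmarked subject draws from the remaining fraction.

Here a fraction is the distribution of the quantile function at a uniform draw from the corresponding subinterval of $(0,1)$. Since $\bar Q_0$ is weakly continuous and $\pi_0\in(0,1)$ is continuous, $P_0$ is weakly continuous.

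On a control curve, $r=0$, and a subject at $M=m$ is marked with probability $\pi_0$. Under either rule, the outcome distribution is therefore exactly $\bar Q_0$. On a treated curve, the observed outcome has distribution $\bar Q_1$. So each model reproduces the data.

On a treated curve, a subject who reaches step 2 is marked with probability $\pi_1$. As $j\to\infty$, there are three cases.

- If $m$ is unmatched, then $r>0$, and $\mu^0_{1z}(m)\to1$.
- If $m$ is matched and $\sigma_1<\sigma_0$, rule H is eventually used, $\pi_1\to1$ and $\pi_0\to\sigma_1/\sigma_0=\pi(m)$. Hence $\mu^0_{1z}(m)$ tends to the mean of the highest $\pi(m)$-fraction of $\tilde Q$.
- If $m$ is matched and $\sigma_1\ge\sigma_0$, rule L is used, $\pi_0\to1$ and $\pi_1\to\sigma_0/\sigma_1$. The marked mean tends to the mean of $\tilde Q$. The unmarked mean tends to $1$, because $1$ is in the support of $\tilde Q$.

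In each case, $f_{1z}(m)\mu^0_{1z}(m)$ tends to the integrand of $\nu_U(z)$. Dominated convergence gives $\nu(z)\to\nu_U(z)$ for all $z$, and also $E\{\nu(Z)\}\to E\{\nu_U(Z)\}$. Applying the argument to $1-Y$ gives the lower bounds.

A mixture of two such models again reproduces the data and satisfies C(a) to C(d). In particular, C(b) survives because its direction is fixed by the common first stage. Hence the identified sets are intervals, which proves (i).

For (ii), the two integrands differ by $f_{1z}-\tilde f$ when $f_{1z}\ge\tilde f$. Otherwise they differ by

$$
\tilde f\Big(\int_\pi^1\tilde q_m(u)\,du-\int_0^{1-\pi}\tilde q_m(u)\,du\Big).
$$

This is at most $\tilde f(1-\pi)=\tilde f-f_{1z}$, and it is positive because $\tilde Q$ is not degenerate. $\blacksquare$

### Proof of Remark 4

By (2.1), $\{M^{t_j}\le m_j\}=\{M^{t_{j+1}}\le m_j\}$ almost surely. So the events $\{m_{j-1}<M^{t_j}\le m_j\}$ partition the population. Let $M^*\equiv M^{t_j}$ on the $j$th event. The sum in Remark 4 then equals $E(Y^{0,M^*})$.

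For $m\in(m_{j-1},m_j]$, we have $\{M^*\le m\}=\{M^{t_j}\le m\}$. Integrating (2.1) over $m$ gives $E|M^*-M^{1z}|=\int|F^*-F_{1z}|\,dm$. Conditioning on $T$ and using the Lipschitz bound finishes the proof. $\blacksquare$

### Proof of Theorem 4

Theorem 1 for the control settings gives $Y=W'\beta+U$ when $D=0$. Theorem 1 for the treated settings, together with the randomization of $D$, gives $\nu=E_1(W'\beta)$. Since $\dot W$ is a function of $(M,D,Z,X)$, we have $E_0(\dot WU)=0$. Mean value expansions and the uniform law of large numbers yield

$$
E_0(WW')\sqrt N(\hat\beta-\beta)=\frac1{\sqrt N}\sum_i\frac{(1-D_i)W_iU_i}{1-p}-E_0(W\beta'\dot W)\sqrt N(\hat\alpha-\alpha)+o_p(1),
$$

$$
\sqrt N(\hat\nu-\nu)=\frac1{\sqrt N}\sum_i\frac{D_i(W_i'\beta-\nu)}p+E_1(W)'\sqrt N(\hat\beta-\beta)+E_1(\beta'\dot W)\sqrt N(\hat\alpha-\alpha)+o_p(1).
$$

Substitute the first equation into the second, and apply the central limit theorem jointly with $\bar Y_0$ and $\bar Y_1$. $\blacksquare$
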